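# Optimism with an Inexact Queue in Constrained Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic-COCO [Zhang *et al.*, 2025] reads its dual variable from a real queue and attains gradient-variation regret with constant constraint violation. Real queues count whole packets, are served in bursts, and are reported late. We ask what can be guaranteed when the capacities are unknown and each queue reading has an arbitrary error of at most $\sigma$. We show that such errors cost as much as Gaussian noise of total variance $\Theta(\sigma^2\log T)$. Our algorithm, Ledger-COCO, attains $\mathcal O(\sqrt{V_t+\log t})$ regret with $\mathcal O(1)$ violation, where $V_t$ is the gradient variation. Other settings give $\mathcal O(\sqrt{V_t}+\log t)$ regret with a bounded queue, or $\mathcal O(1+\sqrt{V_t})$ regret with $\mathcal O(\sqrt{\log t\log\log t})$ violation. None needs the horizon, the total variation or the Slater constant. We prove that all three guarantees are optimal, even among randomized algorithms, and determine the trade-off between regret and queue length.

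## 1 Introduction

In constrained online convex optimization (COCO), a learner picks $x_t$ from a simple set and then sees a convex loss $f_t$. It must compete with the best feasible point while keeping $\sum_t\boldsymbol g(x_t)$ small. In network applications $\boldsymbol g(x)=\boldsymbol h(x)-\boldsymbol b$, where $\boldsymbol h(x)$ is the load created by the decision and $\boldsymbol b$ is the available capacity.

[Yu and Neely, 2020] obtained $\mathcal O(\sqrt T)$ regret with constant violation, and [Qiu *et al.*, 2023] replaced $T$ by the gradient variation. [Zhang *et al.*, 2025] removed the need to know that variation in advance. Their algorithm, Optimistic-COCO, uses the values of $\boldsymbol g$ only through the recursion

$$\boldsymbol Q_0=\boldsymbol 0,\qquad \boldsymbol Q_t=[\boldsymbol Q_{t-1}+\boldsymbol g(x_t)]^+. \tag{1}$$

As they observe, a physical queue can supply this signal. The learner then does not have to know $\boldsymbol b$.

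A physical queue, however, follows (1) only approximately. This matters for an optimistic method, which extrapolates consecutive readings and multiplies the result by a large weight. Arbitrarily fine rounding already breaks the guarantee (Proposition 1). We therefore ask:

*How much of the gradient-variation regret and constant violation survives when the queue is known only up to a bounded error?*

Our contributions are as follows.

- **Algorithm design.** Ledger-COCO takes one projected gradient step per round. It switches between a high and a low estimate of each capacity by comparing the current shadow price with a ledger of past over-use.
- **Theoretical guarantees.** We prove the three anytime bounds in Table 1. More generally, keeping the queue below $B+\mathcal O(1)$ costs additional regret of order $\frac{\sigma^2\log T}{B}\exp\big(-\Theta(\frac{B^2}{\sigma^2\log T})\big)$.
- **Lower bounds.** These rates are optimal already with two variables, one linear constraint, linear losses and $V_T\le1$. In particular, constant violation and a bounded queue have different prices, $\sqrt{\log T}$ and $\log T$. With exact readings both are free.

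| Algorithm | Constraint feedback | Regret | Violation |
|---|---|---|---|
| [Yu and Neely, 2020] | exact | $\mathcal O(\sqrt T)$ | $\mathcal O(1)$ |
| [Zhang *et al.*, 2025] | exact queue | $\mathcal O(1+\sqrt{V_t})$ | $\mathcal O(1)$ |
| [Yu *et al.*, 2017] | i.i.d. samples | $\mathcal O(\sqrt T)$ | $\mathcal O(\sqrt T)$ |
| [Valls *et al.*, 2020] | perturbed values | $\mathcal O(T^{\max\{\epsilon,1-\epsilon\}})$ | $\mathcal O(T^\epsilon)$ |
| Theorem 1(i) | inexact queue | $\mathcal O(\sqrt{V_t+\log t})$ | $\mathcal O(1)$ |
| Theorem 1(ii) | inexact queue | $\mathcal O(\sqrt{V_t}+\log t)$ | $\mathcal O(1)$ on every interval |
| Theorem 1(iii) | inexact queue | $\mathcal O(1+\sqrt{V_t})$ | $\mathcal O(\sqrt{\log t\log\log t})$ |

Table 1: Guarantees under different kinds of feedback. The comparator set of [Valls *et al.*, 2020] differs from ours.

### 1.1 Related Work

**Optimism with exact constraints.** Gradient-variation regret and optimistic updates are due to [Chiang *et al.*, 2012; Rakhlin and Sridharan, 2013]. Beyond the works above, [Lekeufack and Jordan, 2024] treat predictable adversarial constraints, and [Hutchinson and Alizadeh, 2025] obtain per-round feasibility from first-order feedback. Both use exact constraint values. Our primal step and its drift analysis adapt those of [Yu and Neely, 2020; Zhang *et al.*, 2025].

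**Inexact constraints.** Stochastic constraints, additive perturbations and noisy constraint values are studied in [Yu *et al.*, 2017], [Valls *et al.*, 2020] and [Aggarwal, 2026]. Our errors may be adversarial and of constant size in every round, but they do not accumulate, as in the burstiness model of [Cruz, 1991]. Our feedback is also censored, since an empty queue hides unused capacity. We know of no earlier guarantee for this model with a subpolynomial price in both regret and violation.

**Borrowed tools.** Steering a buffer with rates slightly above or below capacity goes back to [Berry and Gallager, 2002; Neely, 2006]. Exponential potentials appear in COCO in [Sinha and Vaze, 2024], and we mix them as in [Robbins, 1970]. Our lower bound correlates a price process with hidden information, an idea from models of informed trading [De Meyer and Moussa Saley, 2003].

## 2 COCO with an Inexact Queue

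Let $\boldsymbol g=\boldsymbol h-\boldsymbol b:\mathcal X_0\to\mathbb R^m$ have Jacobian $J$. The learner can evaluate $\boldsymbol h$ and $J$ but does not know $\boldsymbol b$. After playing $x_t$, it observes $f_t$ and a reading $\hat{\boldsymbol Q}_t$ of the queue (1). We set $\hat{\boldsymbol Q}_0=\boldsymbol0$. Define the regret, violation and backlog by

$$\mathcal R(t)=\max_{u\in\mathcal X_0:\,\boldsymbol g(u)\le\boldsymbol 0}\sum_{s\le t}\big(f_s(x_s)-f_s(u)\big),\qquad \mathcal V(t)=\max_i\sum_{s\le t}g_i(x_s),\qquad \mathcal B(t)=\max_{s\le t}\|\boldsymbol Q_s\|_\infty .$$

Unrolling (1) gives

$$Q_t^i=\max_{0\le s\le t}\sum_{s<r\le t}g_i(x_r), \tag{2}$$

so $\mathcal V(t)\le\mathcal B(t)$. As in [Zhang *et al.*, 2025], variation is measured at the decisions: $V_t=\sum_{s=2}^t\|\nabla f_s(x_s)-\nabla f_{s-1}(x_s)\|^2$. The first four assumptions also follow that paper.

**Assumption 1.** $\mathcal X_0\subset\mathbb R^d$ is compact and convex, with diameter at most $D$.

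**Assumption 2.** On $\mathcal X_0$, each $f_t$ is convex, $\|\nabla f_t\|\le F$, and $\nabla f_t$ is $F$-Lipschitz.

**Assumption 3.** On $\mathcal X_0$, each $g_i$ is convex with $G$-Lipschitz gradient, $\|J\|_{\rm op}\le G$, and $\|\boldsymbol g\|\le R$.

**Assumption 4.** Some $\hat x\in\mathcal X_0$ has $g_i(\hat x)\le-\delta<0$ for all $i$.

**Assumption 5.** $\|\hat{\boldsymbol Q}_t-\boldsymbol Q_t\|_\infty\le\sigma$ for all $t$, where $\sigma>0$ is known. The errors may be chosen adaptively.

Assumption 5 covers rounding to multiples of $\sigma$, and readings that are up to $\sigma/R$ rounds old. By (2), it also covers exact readings of a queue whose service $\boldsymbol b_t$ is bursty, meaning that $\|\sum_{t\in I}(\boldsymbol b_t-\boldsymbol b)\|_\infty\le\sigma$ on every interval $I$.

Throughout,

$$\Lambda=FD/\delta,\qquad H_t=\sum_{\ell=1}^t1/\ell,\qquad \Sigma_t=\sigma\sqrt{H_t}.$$

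The letter $C$, the word "constant" and the notation $\mathcal O(\cdot)$ allow dependence on $D,F,G,R,\delta,m,\sigma$ only.

**Proposition 1.** *For every $\sigma\in(0,1]$ there is a one-dimensional instance with a fixed loss on which Optimistic-COCO, fed $\hat Q_t=\sigma\lfloor Q_t/\sigma\rfloor$, has an unbounded queue or linear regret.*

*Proof.* Take $\mathcal X_0=[-1,1]$, $g(x)=x$ and $f_t(x)=\frac12(x-\sigma/2)^2$. Suppose the queue is bounded. The readings then take finitely many values, so the parameters in Theorem 1 of [Zhang *et al.*, 2025] eventually settle at some $\phi\ge2$ and $\eta>0$. From then on, $x_{t+1}$ is the projection of

$$x_t-\eta\,(2x_t-x_{t-1}+\phi\sigma z_t-\sigma/2)$$

for an integer $z_t$. Since $|\phi\sigma z_t-\sigma/2|\ge\sigma/2$, the quantity $\max\{|x_{t-1}|,|x_t|,|x_{t+1}|\}$ is bounded away from zero. The regret against $0$ is at least $\frac12\sum_{t\le T}x_t^2-\frac\sigma2Q_T=\Omega(T)$. □

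## 3 Ledger-COCO

The algorithm runs an optimistic method on a noiseless virtual queue $\boldsymbol Z_t$ with capacities $\boldsymbol c_t$ of its own choosing. The following three components run separately for each constraint, so we drop the index $i$.

**Capacity estimate.** Round $t$ is *busy* if $\hat Q_t>\sigma$. In a busy round $Q_t>0$, and hence $Q_t-Q_{t-1}=h(x_t)-b$. Let $n_t$ be the number of consecutive busy rounds ending at $t$, with $n_0=0$, and let $\ell_t=\max_{s\le t}n_s$.

Round $t$ is a *record* if $\ell_t>\ell_{t-1}$. The $\ell$-th record occurs at a time $\tau_\ell$ with $n_{\tau_\ell}=\ell$. At $t=\tau_\ell$ we set

$$\hat b_t=\frac1\ell\Big(\sum_{s=t-\ell+1}^t h(x_s)-\hat Q_t+\hat Q_{t-\ell}\Big),\qquad r_t=\frac{2\sigma}{\ell}.$$

In other rounds these values are unchanged. Initially $\hat b_0=h(x_1)$ and $r_0=R+2\sigma$. Thus $|\hat b_t-b|\le r_t$ for all $t$.

**Repayments (optional).** These withhold an amount $\omega_t$ of capacity. Put $t_0'=0$. Repayment $j\ge1$ begins at the first $t_j\ge t'_{j-1}$ with $\hat Q_{t_j}\ge2^j$. It sets $\omega_t=2^{-j}$ for $t_j\le t<t_j':=t_j+4^{j+1}$. At all other times, or if repayments are off, $\omega_t=0$.

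**Ledger and price.** At $t=\tau_\ell$ we compute

$$\hat U_\ell=\sum_{j<\ell}(c_{\tau_j}-\hat b_t)-2\sigma,\qquad p_\ell=\phi_t\Big[Z_t+h(x_t)-\hat b_t+\omega_t-\frac{5\sigma}{\sqrt\ell}\Big]^+ .$$

The price $p_\ell$ is compared with a threshold $\psi_\ell(\hat U_\ell)$. Each $\psi_\ell$ is continuous, nondecreasing, and zero on $(-\infty,0]$.

> **Algorithm 1: Ledger-COCO**
>
> **Initialization:** $x_1\in\mathcal X_0$ and $\boldsymbol Z_0=\boldsymbol 0$. For each constraint, $c_0=\hat b_0+2r_0$. Write $\nabla_t=\nabla f_t(x_t)$ and $\nabla_0=\nabla_1$.
>
> **For** $t=1,2,\dots$
>
> 1. Play $x_t$ and observe $f_t$ and $\hat{\boldsymbol Q}_t$. Set $\phi_t=4F+\sqrt{V_t}$ and $\boldsymbol Z_t=[\boldsymbol Z_{t-1}+\boldsymbol h(x_t)-\boldsymbol c_{t-1}+\boldsymbol\omega_{t-1}]^+$.
> 2. For each constraint, update $\hat b_t,r_t,\omega_t$. If $t=\tau_\ell$ and $p_\ell<\psi_\ell(\hat U_\ell)$, choose the *low* capacity $c_t=\hat b_t-2r_t$. Otherwise choose the *high* capacity $c_t=\hat b_t+2r_t$.
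> 3. Set $\boldsymbol v_t=[\boldsymbol Z_t+\boldsymbol h(x_t)-\boldsymbol c_t+\boldsymbol\omega_t]^+$ and $\Gamma_t=1+G^2+G\max_{s\le t}\|\boldsymbol v_s\|_1$.
> 4. Set $\theta_t=2\nabla_t-\nabla_{t-1}+\phi_tJ(x_t)^\top\boldsymbol v_t$ and $x_{t+1}=\Pi_{\mathcal X_0}\big(x_t-\theta_t/(\phi_t\Gamma_t)\big)$.

Let $\epsilon_t=c_t-b$. Step 2 fixes the sign of $\epsilon_t$ even though its value is unknown. In non-record rounds $0<\epsilon_t\le3r_t$. For records, put $e_\ell=\epsilon_{\tau_\ell}$ and define the true ledger $U_\ell=\sum_{j<\ell}e_j$. Then

$$\frac{2\sigma}\ell\le|e_\ell|\le\frac{6\sigma}\ell,\qquad U_\ell-4\sigma\le\hat U_\ell\le U_\ell,\qquad U_\ell\ge-6\sigma. \tag{3}$$

The last bound holds because a low choice requires $U_\ell\ge\hat U_\ell>0$. Comparing the arguments of the positive parts at $t=\tau_\ell$ also gives

$$0\le\phi_tv_t-p_\ell\le\frac{9\sigma\phi_t}{\sqrt\ell},\qquad\text{and}\qquad \phi_tv_t\ge p_\ell+\frac{\sigma\phi_t}{\sqrt\ell}\ \text{ if }p_\ell>0. \tag{4}$$

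**Remark 1.** The algorithm borrows capacity when its price is high relative to the debt, and returns it when the price is low. The $\ell$-th such trade has size about $\sigma/\ell$ and rests on a ledger that is wrong by about $\sigma$. The products sum to $\Sigma_t^2$, which plays the role of a variance.

## 4 Main Results

For $\alpha>0$ and $0<\gamma\le1/(10\sigma)$, define

$$\psi_\ell^{\alpha,\gamma}(w)=\alpha\gamma\, e^{-120\gamma^2\Sigma_\ell^2}\sinh(\gamma w^+).$$

**Theorem 1.** *Under Assumptions 1–5, Ledger-COCO satisfies the following for all $t\ge3$.*

*(i) With $\psi_\ell(w)=w^+/\Sigma_\ell$ and repayments on,*
$$\mathcal R(t)=\mathcal O(\sqrt{V_t+\log t}),\qquad \mathcal V(t)=\mathcal O(1).$$

*(ii) With $\psi_\ell(w)=w^+$ and repayments off,*
$$\mathcal R(t)=\mathcal O(\sqrt{V_t}+\log t),\qquad \mathcal B(t)=\mathcal O(1).$$

*(iii) With $\psi_\ell=\sum_{j\ge1}\psi_\ell^{2^{-j},\,2^{-j}/(10\sigma)}$ and repayments off,*
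$$\mathcal R(t)=\mathcal O(1+\sqrt{V_t}),\qquad \mathcal B(t)=\mathcal O(\sqrt{\log t\log\log t}).$$

The next two theorems describe the trade-off curve. In them, $A_1,\dots,A_4$ are positive absolute constants.

**Theorem 2.** *Under Assumptions 1–5, for every $T$ and $B>0$ there are thresholds, tuned using $T$, $B$ and $\Lambda$, such that $\mathcal B(T)\le B+C$ and*

$$\mathcal R(T)\le C(1+\sqrt{V_T})+A_1m\Lambda\,\frac{\Sigma_T^2}{B}\,e^{-A_2B^2/\Sigma_T^2}.$$

**Theorem 3.** *Let $T$ be sufficiently large in terms of $\sigma$, and let $0\le B\le\sigma\ln T/100$. Consider the instances with $d=2$, $m=1$, linear losses, an affine constraint, $D=3$, $F=G=R=2$, $\delta=1/2$ and $V_T\le1$. Every randomized algorithm satisfies the following.*

*(a) If $\mathbb E\mathcal V(T)\le B$ on every instance, then on some instance*
$$\mathbb E\mathcal R(T)\ge A_3\,\Sigma_T\,e^{-A_4B^2/\Sigma_T^2}.$$

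*(b) If $B\ge\sigma$ and $\mathbb E\mathcal B(T)\le B$ on every instance, then on some instance*
$$\mathbb E\mathcal R(T)\ge A_3\,\frac{\Sigma_T^2}B\,e^{-A_4B^2/\Sigma_T^2}.$$

Thus constant violation forces regret $\Omega(\sqrt{\log T})$, and constant backlog forces regret $\Omega(\log T)$. Regret $\mathcal O(1+\sqrt{V_T})$ forces violation $\Omega(\sqrt{\log T\log\log T})$. The term $\sqrt{V_T}$ is necessary even without constraints, so each part of Theorem 1 is optimal. We prove Theorem 3 in Section 5.

### Proof of Theorems 1 and 2

We repeatedly use the following consequence of summation by parts. If $\beta_t\ge0$ is nondecreasing and $0\le y_t\le\bar y$, then

$$\sum_{t=s}^{s'}\beta_t(y_t-y_{t+1})\le\beta_{s'}\bar y. \tag{5}$$

The first lemma controls regret and drift together.

**Lemma 1.** *For all $t\ge1$ and $u\in\mathcal X_0$,*

$$\begin{aligned}&\langle2\nabla_t-\nabla_{t-1},x_{t+1}-u\rangle+\tfrac{\phi_t}2\big(\|\boldsymbol Z_{t+1}\|^2-\|\boldsymbol Z_t\|^2\big)+\tfrac{\phi_t}2\|x_{t+1}-x_t\|^2\\&\qquad\le\phi_t\langle\boldsymbol v_t,\boldsymbol g(u)-\boldsymbol\epsilon_t+\boldsymbol\omega_t\rangle+\tfrac{\phi_t\Gamma_t}2\big(\|u-x_t\|^2-\|u-x_{t+1}\|^2\big).\end{aligned}$$

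*Proof.* Put $\boldsymbol q(x)=\boldsymbol g(x)-\boldsymbol\epsilon_t+\boldsymbol\omega_t$, $\boldsymbol v(x)=[\boldsymbol Z_t+\boldsymbol q(x)]^+$ and $P(x)=\frac12\|\boldsymbol v(x)\|^2$. Then $\boldsymbol v(x_t)=\boldsymbol v_t$ and $\boldsymbol v(x_{t+1})=\boldsymbol Z_{t+1}$. The difference

$$\nabla P(x)-\nabla P(x_t)=J(x)^\top(\boldsymbol v(x)-\boldsymbol v_t)+(J(x)-J(x_t))^\top\boldsymbol v_t$$

has norm at most $(\Gamma_t-1)\|x-x_t\|$. Hence

$$\tfrac12\|\boldsymbol Z_{t+1}\|^2\le P(x_t)+\langle\nabla P(x_t),x_{t+1}-x_t\rangle+\tfrac{\Gamma_t-1}2\|x_{t+1}-x_t\|^2.$$

By convexity of $\boldsymbol q$ and the identity $\langle\boldsymbol v_t,\boldsymbol Z_t+\boldsymbol q(x_t)\rangle=\|\boldsymbol v_t\|^2$,

$$P(x_t)+\langle\nabla P(x_t),u-x_t\rangle\le\langle\boldsymbol v_t,\boldsymbol q(u)\rangle+\langle\boldsymbol v_t,\boldsymbol Z_t\rangle-\tfrac12\|\boldsymbol v_t\|^2\le\langle\boldsymbol v_t,\boldsymbol q(u)\rangle+\tfrac12\|\boldsymbol Z_t\|^2.$$

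Add these two inequalities and multiply by $\phi_t$. The claim follows on adding the projection inequality

$$\langle\theta_t,x_{t+1}-u\rangle\le\tfrac{\phi_t\Gamma_t}2\big(\|u-x_t\|^2-\|u-x_{t+1}\|^2-\|x_{t+1}-x_t\|^2\big).\qquad\square$$

### Constraint Violation

**Lemma 2.** *For any thresholds, $\|\boldsymbol Z_t\|$, $\|\boldsymbol v_t\|$ and $\Gamma_t$ are at most $C$. Moreover, for all $s,n\ge1$,*

$$\sum_{t=s}^{s+n-1}\phi_t\|\boldsymbol v_t\|_1\le6\Lambda n+C(\phi_s+\sqrt n). \tag{6}$$

*Proof.* Let $\chi_t=1$ if $\omega_t-\epsilon_t>\delta/2$ for some constraint, and $\chi_t=0$ otherwise. The first case requires a repayment with $2^{-j}>\delta/4$ or a record with $6\sigma/\ell>\delta/4$. Hence $\sum_t\chi_t\le C$. Since $\omega_t-\epsilon_t\le1+6\sigma$ always, Lemma 1 with $u=\hat x$ gives

$$\|\boldsymbol Z_{t+1}\|^2-\|\boldsymbol Z_t\|^2+\delta\|\boldsymbol v_t\|_1\le\frac{6FD}{\phi_t}+C\chi_t\|\boldsymbol v_t\|_1+\Gamma_t\big(\|\hat x-x_t\|^2-\|\hat x-x_{t+1}\|^2\big). \tag{7}$$

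Both $\boldsymbol Z_{t+1}$ and $\boldsymbol v_t$ lie within $R'=R+\sqrt m(3r_0+1)$ of $\boldsymbol Z_t$. If $\|\boldsymbol Z_t\|\ge z:=R'+2D/\delta$, then $\delta\|\boldsymbol v_t\|_1\ge2D\ge6FD/\phi_t$.

Fix $T$, and let $M=\max_{t\le T}\|\boldsymbol Z_t\|$ be attained at $s'$. Suppose $M>z+R'$. Let $s<s'$ be the last time with $\|\boldsymbol Z_s\|\le z+R'$, which exists because $\boldsymbol Z_1=\boldsymbol0$. On $[s,s')$ we have $\|\boldsymbol Z_t\|\ge z$ and $\|\boldsymbol v_t\|_1,\Gamma_t\le C(1+M)$. Summing (7) there and using (5) yields

$$M^2\le(z+R')^2+C(1+M).$$

So $M\le C$, which proves the first claim.

Now multiply (7) by $\phi_t$, sum over the interval in (6), and use (5). This gives $\delta\sum_t\phi_t\|\boldsymbol v_t\|_1\le6FDn+C\phi_{s+n-1}$. Finally, $\phi_{s+n-1}\le\phi_s+2F\sqrt n$. □

We next pass from the virtual queue to the real one.

**Lemma 3.** *Each constraint satisfies $Q_t\le C+6\sigma H_{\ell_t}$. If $w\ge0$ and $\psi_\ell(w)\ge56\Lambda$ for all $\ell\le T$, then $\mathcal B(T)\le w+C$.*

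*Proof.* Fix a constraint and put $W_t=Q_t-Z_t$. By Lemma 2 it suffices to bound $W_t$. Since $y^+-z^+\le(y-z)^+$ and $\omega_t\ge0$,

$$W_{t+1}\le[W_t+\epsilon_t]^+. \tag{8}$$

*Non-record rounds.* Let $s\ge0$ be a non-record round, and put $n=n_s$. Round $s-n$ is not busy, so $W_{s-n}\le2\sigma$. A busy round that follows a record is itself a record, so none of $s-n,\dots,s$ is a record. If $n\ge1$, these rounds therefore all have $\ell_t=\ell_s\ge n$ and $\epsilon_t\le6\sigma/n$. By (8), $W_s\le8\sigma$.

*General rounds.* Given $t\ge1$, let $s<t$ be the last non-record round. The rounds strictly between $s$ and $t$ are consecutive records, with indices $k_0,\dots,k-1$, say. Iterating (8) gives

$$W_t\le8\sigma+3r_0+\max_{k_0\le j\le k}(U_k-U_j),$$

where the maximum is zero if there are no such rounds. With (3), this proves the first claim. It remains to show $U_k-U_j\le w+C$ when $t\le T$.

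Let $j'\in[j,k]$ be the least index such that $U_\ell\ge w+4\sigma$ for all $j'\le\ell<k$. Either $j'=j$ or $U_{j'}\le w+10\sigma$. In both cases (3) gives $U_{j'}-U_j\le w+16\sigma$.

Consider a block of indices $[n,2n)\subseteq[j',k)$. It occupies $n$ consecutive rounds starting at $\tau_n$, and $\psi_\ell(\hat U_\ell)\ge56\Lambda$ throughout. By (4), every high choice in the block has

$$\phi_{\tau_\ell}v_{\tau_\ell}\ge56\Lambda+\sigma\phi_{\tau_n}/\sqrt{2n}.$$

If $n$ is at least a suitable constant $n_0$, the right side of (6) for this block is at most $n/8$ times this quantity. So at most $n/8$ choices are high, and

$$\sum_{\ell=n}^{2n-1}e_\ell\le\frac n8\cdot\frac{6\sigma}n-\frac{7n}8\cdot\frac\sigma n<0.$$

Split $[j',k)$ into the indices below $n_0$, successive complete blocks, and one incomplete block. These contribute at most $6\sigma H_{n_0}$, $0$ and $6\sigma$ respectively. Hence $U_k-U_{j'}\le C$. □

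**Lemma 4.** *With repayments on, $\mathcal V(t)\le C$ for all $t$.*

*Proof.* Fix a constraint. Put $Y_t=\sum_{s\le t}g(x_s)$ and $\mu_j=Y_{t'_{j-1}}+2^j$. For $t'_{j-1}<t\le t_j$ we have $\hat Q_{t-1}<2^j$, so (2) gives

$$Y_t\le Y_{t'_{j-1}}+Q_t\le\mu_j+\sigma+R. \tag{9}$$

The outer inequality also holds at $t=t'_{j-1}$, and we allow $t_j=\infty$.

If repayment $j$ begins, Lemma 3 gives $2^j-\sigma\le C+6\sigma H_{\ell_{t_j}}$. Thus $\ell_{t_j}$ grows doubly exponentially in $j$, and $3r_{t_j}\le2^{-j}/4$ for all $j$ at least a constant $j_0$. For such $j$ and $t_j\le t<t_j'$, the virtual queue recursion gives

$$g(x_{t+1})\le Z_{t+1}-Z_t+\epsilon_t-\omega_t\le Z_{t+1}-Z_t-\tfrac34\,2^{-j}.$$

By (9) and Lemma 2, $Y_t\le\mu_j+C$ on $[t'_{j-1},t'_j]$, and $Y_{t'_j}\le\mu_j+C-3\cdot2^j$. Therefore $\mu_{j+1}\le\mu_j+C-2^j$, which is at most $\mu_j$ once $j_0$ is large enough.

Each of the earlier cycles raises $Y$ by at most $2^j+\sigma+R+4^{j+1}R\le C$, and there are fewer than $j_0$ of them. □

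### Regret Analysis

For each constraint, define the ledger loss

$$\mathcal L(T)=-\sum_{\ell:\,\tau_\ell<T}\psi_\ell(\hat U_\ell)\,e_\ell.$$

**Lemma 5.** *With repayments off, $\mathcal R(T)\le C(1+\sqrt{V_T})+\sum_{i=1}^m\mathcal L_i(T)$. With repayments on, the same bound holds with $C\mathcal B(T)$ added.*

*Proof.* Let $u$ be feasible and put $\Delta_t=\nabla_t-\nabla_{t-1}$, so $\Delta_1=0$. Summation by parts gives

$$\sum_{t=1}^T\langle\nabla_t,x_t-u\rangle\le3FD+\sum_{t<T}\langle2\nabla_t-\nabla_{t-1},x_{t+1}-u\rangle+\sum_{t<T}\|\Delta_t\|\,\|x_{t+1}-x_t\|.$$

For $t\ge2$ we have $\|\Delta_t\|\le\sqrt{V_t-V_{t-1}}+F\|x_t-x_{t-1}\|$. By Young's inequality, the last sum is at most

$$\sum_{2\le t<T}\frac{V_t-V_{t-1}}{\phi_t}+\sum_{t<T}\Big(\frac{\phi_t}4+F\Big)\|x_{t+1}-x_t\|^2\le2\sqrt{V_T}+\sum_{t<T}\frac{\phi_t}2\|x_{t+1}-x_t\|^2.$$

Convexity, Lemmas 1 and 2, and (5) now give

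$$\mathcal R(T)\le C\phi_T+\sum_{t<T}\phi_t\langle\boldsymbol v_t,\boldsymbol\omega_t-\boldsymbol\epsilon_t\rangle.$$

Fix a constraint. In non-record rounds $-\phi_tv_t\epsilon_t\le0$. At $t=\tau_\ell$, Step 2 ensures $(p_\ell-\psi_\ell(\hat U_\ell))e_\ell\ge0$. With (3) and (4), this gives

$$-\phi_tv_te_\ell\le-\psi_\ell(\hat U_\ell)e_\ell+54\sigma^2\phi_T\,\ell^{-3/2}.$$

These terms sum to at most $\mathcal L(T)+C\phi_T$.

By (6), repayment $j$ contributes at most $C(2^j+2^{-j}\phi_T)$ to $\sum_t\phi_tv_t\omega_t$. Only repayments with $2^j\le\mathcal B(T)+\sigma$ have begun, so their total is at most $C(\mathcal B(T)+\phi_T)$. □

**Lemma 6.** *The following hold for any sequences satisfying (3).*

*(a) If $\psi_\ell(w)=\kappa_\ell w^+$ with $\kappa_\ell>0$ nonincreasing, then $\mathcal L(T)\le60\sigma^2\sum_{\ell\le T}\kappa_\ell/\ell$.*

*(b) If $\psi_\ell=\psi_\ell^{\alpha,\gamma}$, then $\mathcal L(T)\le\alpha$.*

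*Proof.* Let $\Psi_\ell$ be an antiderivative of $\psi_\ell$, and let $L_\ell$ be the Lipschitz constant of $\psi_\ell$ on $[U_\ell-6\sigma,U_\ell+6\sigma]$. We have $\Psi_\ell(U_{\ell+1})-\Psi_\ell(U_\ell)=\psi_\ell(\zeta)e_\ell$ for some $\zeta$ in this interval, and $|\zeta-\hat U_\ell|\le10\sigma$. Hence

$$-\psi_\ell(\hat U_\ell)e_\ell\le\Psi_\ell(U_\ell)-\Psi_\ell(U_{\ell+1})+60\sigma^2L_\ell/\ell. \tag{10}$$

For (a), take $\Psi_\ell(w)=\kappa_\ell(w^+)^2/2$. It is nonnegative, nonincreasing in $\ell$, and zero at $U_1=0$. Summing (10) proves the claim.

For (b), take $\Psi_\ell(w)=\alpha e^{-120\gamma^2\Sigma_\ell^2}\cosh(\gamma w^+)$, with $\Sigma_0=0$. Then $L_\ell\le\gamma^2e^{6\gamma\sigma}\Psi_\ell(U_\ell)\le2\gamma^2\Psi_\ell(U_\ell)$. Since $(1+120\gamma^2\sigma^2/\ell)\Psi_\ell\le\Psi_{\ell-1}$, the right side of (10) is at most $\Psi_{\ell-1}(U_\ell)-\Psi_\ell(U_{\ell+1})$. The sum is at most $\Psi_0(0)=\alpha$. □

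Because $\sinh(\ln(1+2y))\ge y$ for $y\ge0$, the thresholds $\psi_\ell^{\alpha,\gamma}$ meet the condition of Lemma 3 with

$$w=120\gamma\Sigma_T^2+\frac1\gamma\ln\Big(1+\frac{112\Lambda}{\alpha\gamma}\Big). \tag{11}$$

**Completing Theorem 1.** For (i), Lemma 3 gives $\mathcal B(t)\le56\Lambda\Sigma_t+C$. Since $\sum_{\ell\le t}1/(\ell\sqrt{H_\ell})\le2\sqrt{H_t}$, Lemma 6(a) gives $\mathcal L(t)\le120\Sigma_t$. Apply Lemmas 4 and 5.

For (ii), the same two lemmas give $\mathcal B(t)\le56\Lambda+C$ and $\mathcal L(t)\le60\Sigma_t^2$. Apply Lemma 5.

For (iii), apply Lemma 6(b) to each summand to get $\mathcal L(t)\le\sum_j2^{-j}=1$. The threshold dominates each summand, so (11) gives, for every $j\ge1$,

$$\mathcal B(t)\le C+12\sigma2^{-j}H_t+10\sigma2^j\ln(1+1120\Lambda\sigma4^j).$$

Choose $2^j$ within a factor two of $\sqrt{H_t/\ln H_t}$. □

**Completing Theorem 2.** Turn repayments off. If $B\le100\Sigma_T$, take $\psi_\ell(w)=56\Lambda w^+/B$. Then $\mathcal B(T)\le B+C$ and $\mathcal L(T)\le3360\Lambda\Sigma_T^2/B$.

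Otherwise use $\psi_\ell^{\alpha,\gamma}$ with

$$y=\min\Big\{\frac B{100\Sigma_T},\sqrt{H_T}\Big\}\ge1,\qquad\gamma=\frac y{10\Sigma_T},\qquad\alpha=\Lambda\Sigma_Te^{-y^2}.$$

Then (11) is at most $12y\Sigma_T+10\Sigma_T(y^2+\ln1121)/y\le100y\Sigma_T\le B$. If $y=\sqrt{H_T}$, then $\alpha\le\Lambda\sigma\le C$. If not, then

$$\alpha\le\frac{\Lambda\Sigma_T}{y}e^{-y^2/2}=100\Lambda\frac{\Sigma_T^2}Be^{-B^2/(20000\Sigma_T^2)}.$$

Lemmas 3, 5 and 6 give the theorem in every case. □

## 5 Lower Bound

We now prove Theorem 3. The adversary reveals the capacity one digit at a time. Each digit changes the learner's estimate of its past over-use by an amount of order $\sigma$, and the price of capacity moves against the learner at the same moment.

**The instance.** Let $K$ be the largest even integer with $16^K<T$. For large $T$ we have $K\ge\frac13\ln T$, and $\sigma^2K$ is within absolute constant factors of $\Sigma_T^2$. Put

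$$T_0=0,\qquad T_k=4^{K+k}\ \ (1\le k\le K),\qquad T_{K+1}=T.$$

Phase $k$ consists of the rounds in $(T_{k-1},T_k]$. Let $\rho=2^{-K}$ and $a=\sigma/3$, and draw independent uniform signs $\xi_1,\dots,\xi_K$. Define

$$\mathcal X_0=[-1,1]\times[0,1],\qquad h(y,z)=\rho y-z,\qquad b_k=-a\sum_{j\le k}\frac{\xi_j}{T_j},\qquad b=b_K.$$

In phase $k$ the loss is $f_t(y,z)=z-\lambda_{k-1}\rho y$. The price $\lambda_k\in[0,1]$, specified below, is a function of $\lambda_0,\xi_1,\dots,\xi_k$, and $\lambda_0$ is independent of the signs.

For large $T$ we have $|b|\le\rho\le1/2$. Assumptions 1–4 then hold with the stated constants and $\hat x=(0,1)$, and $V_T\le K\rho^2\le1$. The point $u=(b/\rho,0)$ is feasible. Since $f_t\ge-\lambda_{k-1}h$ on $\mathcal X_0$ during phase $k$,

$$f_t(x_t)-f_t(u)\ge-\lambda_{k-1}\,g(x_t). \tag{12}$$

**The readings.** Let the cumulative service be $S_0=0$ and $S_t=tb_{k-1}$ in phase $k$. Report the queue that it drives:

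$$\hat Q_t=[\hat Q_{t-1}+h(x_t)-(S_t-S_{t-1})]^+.$$

The discrepancy $E_t=S_t-tb$ satisfies

$$|E_t|\le\tfrac43a,\qquad E_T=0,\qquad E_{T_k}=a\sum_{j=k}^K4^{k-j}\xi_j\quad(1\le k\le K).$$

By (2), $|\hat Q_t-Q_t|\le8a/3<\sigma$, so Assumption 5 holds.

**A common inequality.** Let $\mathcal F_k$ be generated by the learner's random seed and $\lambda_0,\xi_1,\dots,\xi_k$. All decisions and observations through round $T_k$ are $\mathcal F_{k-1}$-measurable.

Let $N_t$ be either $\sum_{s\le t}h(x_s)-S_t$ or $\hat Q_t$. In both cases $N_0=0$ and

$$g(x_t)\le(N_t+E_t)-(N_{t-1}+E_{t-1}).$$

Summing (12) by parts over the phases gives

$$\mathcal R(T)\ge\sum_{k=1}^K(\lambda_k-\lambda_{k-1})(N_{T_k}+E_{T_k})-\lambda_KN_T.$$

Put $d_k=\mathbb E[\lambda_k-\lambda_{k-1}\mid\mathcal F_{k-1}]$. The variable $N_{T_k}$ is $\mathcal F_{k-1}$-measurable, and the signs after $\xi_k$ are independent of $\mathcal F_k$. Therefore

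$$\mathbb E\mathcal R(T)\ge\sum_{k=1}^K\Big(a\,\mathbb E[\xi_k(\lambda_k-\lambda_{k-1})]+\mathbb E[d_kN_{T_k}]\Big)-\mathbb E[\lambda_KN_T]. \tag{13}$$

It suffices to bound this average over instances from below.

**Proof of (a).** Take the first choice of $N_t$, so that $N_T=\mathcal V(T)$. Put $X=\sum_k\xi_k$ and

$$\lambda_k=\mathbb P(aX>B\mid\xi_1,\dots,\xi_k).$$

Then $d_k=0$ and $\mathbb E[\xi_k(\lambda_k-\lambda_{k-1})]=\mathbb E[\xi_k\lambda_K]$. Conditioning on the instance gives $\mathbb E[\lambda_KN_T]\le B\,\mathbb E\lambda_K$. By (13),

$$\mathbb E\mathcal R(T)\ge\mathbb E(aX-B)^+\ge a\sqrt K\;\mathbb P\big(X\ge B/a+\sqrt K\big).$$

For even $K$ and integers $0\le j\le K/8$, one has $\mathbb P(X\ge2j)\ge\frac1{15}e^{-16j^2/K}$ [Matoušek and Vondrák, 2008, Proposition 7.3.2]. Take $j=\lceil(B/a+\sqrt K)/2\rceil$. Since $B/a\le K/8$, for large $K$ we have $j\le K/8$ and $j^2\le B^2/(2a^2)+2K$. Hence

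$$\mathbb E\mathcal R(T)\ge\frac{e^{-32}}{15}\,a\sqrt K\,e^{-8B^2/(a^2K)},$$

which proves (a).

**Proof of (b).** If $B^2>\sigma^2K/192$, the claim follows from (a), because $\mathcal V(T)\le\mathcal B(T)$ and $\Sigma_T/B$ is at most an absolute constant.

Otherwise take $N_t=\hat Q_t$ and $n=\lceil2B/a\rceil$. Draw $\lambda_0$ uniformly from $\{0,1/n,\dots,1\}$, and let $\lambda_k$ be $\lambda_{k-1}+\xi_k/n$ clipped to $[0,1]$. The uniform distribution is stationary for this walk, so

$$\mathbb E[\xi_k(\lambda_k-\lambda_{k-1})]=\frac1{n+1},\qquad d_k\ge-\frac{\mathbf 1\{\lambda_{k-1}=1\}}{2n},\qquad\mathbb P(\lambda_{k-1}=1)=\frac1{n+1}.$$

On each instance, $\hat Q_t\ge0$ and $\mathbb E\hat Q_t\le B+\sigma\le2B$. Using $n+1\le8B/\sigma$ in (13),

$$\mathbb E\mathcal R(T)\ge\frac K{n+1}\Big(a-\frac Bn\Big)-2B\ge\frac{\sigma^2K}{48B}-2B\ge\frac{\sigma^2K}{96B}.\qquad\square$$

## 6 Conclusion

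An inexact queue can serve as the dual signal of an optimistic method, at a price governed by $\sigma^2\log T$. The optimal additional regret is $\Theta(\sqrt{\log T})$ at constant violation and $\Theta(\log T)$ at constant backlog. Keeping the original regret bound requires violation $\Theta(\sqrt{\log T\log\log T})$.

The upper and lower trade-off curves differ in their absolute constants, including the one in the exponent, and we have not optimized the dependence on $m$. The algorithm needs $\sigma$ and the value of its own load. The lower bound uses bursty service, so a fixed and known rounding rule may have a smaller price.

## References

[Aggarwal, 2026] V. Aggarwal. Constrained online learning with noisy constraint values. arXiv:2609.06921.

[Berry and Gallager, 2002] R. Berry and R. Gallager. Communication over fading channels with delay constraints. *IEEE Transactions on Information Theory*.

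[Chiang *et al.*, 2012] C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu. Online optimization with gradual variations. *COLT*.

[Cruz, 1991] R. Cruz. A calculus for network delay, Part I. *IEEE Transactions on Information Theory*.

[De Meyer and Moussa Saley, 2003] B. De Meyer and H. Moussa Saley. On the strategic origin of Brownian motion in finance. *International Journal of Game Theory*.

[Hutchinson and Alizadeh, 2025] S. Hutchinson and M. Alizadeh. Constrained online convex optimization with Polyak feasibility steps. *ICML*.

[Lekeufack and Jordan, 2024] J. Lekeufack and M. I. Jordan. An optimistic algorithm for online convex optimization with adversarial constraints. arXiv:2412.08060.

[Matoušek and Vondrák, 2008] J. Matoušek and J. Vondrák. *The Probabilistic Method*. Lecture notes, Charles University.

[Neely, 2006] M. J. Neely. Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks. *IEEE Journal on Selected Areas in Communications*.

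[Qiu *et al.*, 2023] S. Qiu, X. Wei, and M. Kolar. Gradient-variation bound for online convex optimization with constraints. *AAAI*.

[Rakhlin and Sridharan, 2013] A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*.

[Robbins, 1970] H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*.

[Sinha and Vaze, 2024] A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*.

[Valls *et al.*, 2020] V. Valls, G. Iosifidis, D. Leith, and L. Tassiulas. Online convex optimization with perturbed constraints: Optimal rates against stronger benchmarks. *AISTATS*.

[Yu and Neely, 2020] H. Yu and M. J. Neely. A low complexity algorithm with $O(\sqrt T)$ regret and $O(1)$ constraint violations for online convex optimization with long term constraints. *Journal of Machine Learning Research*.

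[Yu *et al.*, 2017] H. Yu, M. J. Neely, and X. Wei. Online convex optimization with stochastic constraints. *NeurIPS*.

[Zhang *et al.*, 2025] H. Zhang, H. Guo, and X. Liu. On the power of optimism in constrained online convex optimization. *IJCAI*.
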